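# On the sharp range of the central limit theorem for an SDE system modelling grid cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Clini has stated a central limit theorem for a network of $N$ columns of $M$ grid cells with activity levels reflected at zero. It requires $\alpha$-Hölder data on a $d$-dimensional cortex and $\sqrt M N^{-\alpha/d}\to0$, but no ellipticity. We study how far this result can be pushed, for a fixed time horizon and noise correlation radius.

For additive noise of strength $\sigma_0\in(0,1]$, the error of the Gaussian approximation in a smooth metric is at most of order
$$(1+\sigma_0\sqrt M)^{-1}+\sqrt M N^{-\alpha/d}.$$
Networks with affine drift attain this order for all values of the three parameters. For degenerate noise the theorem is false as stated. The fluctuations still converge, but for a single smooth noiseless network with random initial data, the limit laws of the observables are dense among all probability laws. For $\alpha<1$, the scaling condition is necessary for convergence throughout the class of models, however the fluctuations are centred or rescaled.

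## 1 Introduction

Grid cells are neurons whose firing fields cover an animal's environment with a hexagonal pattern. Their network is usually described by attractor models such as [3]. A noisy version was studied in [5], its mean field limit was justified by Carrillo, Clini and Solem [4], and its fluctuations were analysed by Clini [8]. In this paper we find the accuracy of the Gaussian approximation proposed in [8], and we show where it breaks down.

The network has $N=n^d$ columns, placed at the centres $x_i$ of the cubes $Q_i$ of side $1/n$ that tile $Q=[0,1]^d$. Each column contains $M$ neurons. The activity levels $u_{ik}=(u_{ik}^1,\dots,u_{ik}^{d_v})\in\mathbb R_+^{d_v}$ solve
$$u_{ik}=\Gamma\Big(u_k(x_i,0)+\int_0^\cdot b(x_i,r,u_{ik}(r),f_{MN}(r))\,dr+\int_0^\cdot\sigma(x_i,r,u_{ik}(r),f_{MN}(r))\,dW_k(x_i,r)\Big).\tag{1.1}$$
Here $f_{MN}=\frac1{MN}\sum_{i,k}\delta_{x_i,u_{ik}}$, the coefficient $\sigma$ acts componentwise, and the Skorokhod map
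$$\Gamma(z)^\beta(t)=z^\beta(t)-\min\Big\{0,\min_{r\le t}z^\beta(r)\Big\}$$
keeps the activities nonnegative. The initial data are $\alpha$-Hölder in $x$, and the noise has correlation radius $\epsilon>0$. Both are i.i.d. in $k$.

The McKean–Vlasov particle $\bar u_k(x,\cdot)$ solves (1.1) with $x$ in place of $x_i$ and with $f_t=\mathrm{Law}(\bar u_k(x,t))(du)\,dx$ in place of $f_{MN}(t)$. We set
$$\eta^{MN}=\sqrt M(f_{MN}-f),\qquad \lambda=\sqrt M N^{-\alpha/d}.$$
Theorem 3.12 of [8] states that, if $\lambda\to0$, then $\eta^{MN}$ converges in law in $C([0,T];\mathcal H_0)$ to the unique solution of a linear Langevin SPDE with centred Gaussian data. The space $\mathcal H_0$ is dual to a space of test functions with Neumann boundary conditions. No rate is given, and $\sigma$ is allowed to vanish.

**Theorem** (Theorems 3.3, 3.6, 3.7 and 3.9 below). *Fix $T$ and $\epsilon$, and assume the hypotheses of Section 2.1, which follow from those of [8].*

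1. *If $M,N\to\infty$ with $\lambda\to0$, then $\eta^{MN}$ converges in law in $C([0,T];\mathcal H_0)$ to a process $\eta$. This is centred Gaussian if each $|\sigma^\beta|$ is bounded away from zero on the face $\{u^\beta=0\}$.*
2. *If $\sigma\equiv\sigma_0\in(0,1]$, then in the smooth metric (2.3)*
$$\mathsf d(\eta_t^{MN},\eta_t)\le C\Big(\frac1{1+\sigma_0\sqrt M}+\lambda\Big).$$
*For each $t>0$ and all $\sigma_0,M,N$, a network from a uniformly regular family with affine drift satisfies the reverse inequality, up to a constant.*
3. *There is one network with smooth data, affine drift and $\sigma\equiv0$ for which, at every $t>0$, the laws of the vectors $(\langle\eta_t,\psi_j\rangle)_{j\le m}$ are dense among all laws on $\mathbb R^m$.*
4. *Let $\alpha<1$. Along any sequence $M,N\to\infty$ with $\lambda\not\to0$, some network with $\sigma\equiv0$ has an observable with no nondegenerate limit under any centring and rescaling.*

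Thus, for additive noise, the Gaussian approximation is uniformly accurate exactly when $\sigma_0^{-2}\ll M\ll N^{2\alpha/d}$. Part 3 disproves [8, Theorem 3.12] in its stated generality, and part 1 supplies a replacement. The mechanism is that a population resting at zero rectifies the fluctuations of its input and transmits them to other neurons (cf. Remark 3.8). Our examples are tuned to this threshold, and we make no claim that they are generic.

Gaussian fluctuations for reflected mean field diffusions with nondegenerate noise go back to Sznitman [17]. For systems without boundary, quantitative central limit theorems are proved in [1, 2, 6]. Departures from Gaussian behaviour are known at phase transitions [10] and for singular spatial weights [15]. The closest precedent for our mechanism is in queueing theory, where Mandelbaum and Massey [16] obtained non-Gaussian corrections from directional derivatives of $\Gamma$.

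***Overview of the methods.***

We use the Hilbert spaces of [8, 12], but without boundary conditions. We write $\eta^{MN}$ as a function of a sum of independent variables, in the spirit of Tanaka [18] and of [7, 9]. The error is controlled by the second moment argument that Feldman and Vondrák [11] devised for stable learning algorithms. The function is in general only directionally differentiable. Its derivative is built from that of $\Gamma$, as in the work of Lipshutz and Ramanan [14] on elliptic diffusions.

The upper bound in part 2 comes from Girsanov's formula, centred at the noiseless trajectory. The lower bound comes from the convexity of $\Gamma$. In part 3 the network acts on a Gaussian field as a layer of rectifiers, and we adapt an argument from the theory of universal approximation [13].

***Structure of the work.***

Section 2 contains the hypotheses and the stability estimates. Section 3 presents the limit theorem and the examples. All proofs are given in Section 4.

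## 2 Preliminaries and auxiliary results

### 2.1 Hypotheses and notation

Fix $\alpha\in(0,1]$, $\kappa_x>\alpha+d/2$, $\kappa_u>3+d_v/2$ and $\theta>1+d_v/2$. Let $V=H^{\kappa_x}(Q;H^{\kappa_u,\theta})$, where $H^{\kappa_u,\theta}$ is the Sobolev space on $\mathbb R_+^{d_v}$ with weight $(1+|u|^{2\theta})^{-1}$. Let $V_0$ be the subspace where $\partial_{u^\beta}\psi=0$ on $\{u^\beta=0\}$ for every $\beta$.

We put $\mathcal H=V^*$, with norm $\|\cdot\|$, and $\mathcal H_0=V_0^*$. The latter is the space $H_x^{-e_\alpha^+}\mathscr H^{-\kappa_2,\theta_2}$ of [8]. Restriction is a contraction from $\mathcal H$ to $\mathcal H_0$.

The space $V$ contains every smooth function which, together with all its derivatives, is $O(1+|u|)$. By Sobolev embedding, the functionals $\delta^j_{x,u}:\psi\mapsto D_u^j\psi(x,u)$, $j\le2$, satisfy
$$\|\delta^j_{x,u}\|\le C(1+|u|)^\theta,\qquad\|\delta^j_{x,u}-\delta^j_{y,v}\|\le C(1+|u|+|v|)^\theta\big(|x-y|^\alpha+|u-v|\big).\tag{2.1}$$

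We make two assumptions.

**(H1)** The initial data take values in $\mathbb R^{d_v}_+$, belong to $C^\alpha(Q;L^4(\Omega))\cap L^\infty(Q;L^{4\theta+8}(\Omega))$, and are independent of the noise. The components of $W$ are independent, and each is a space-time white noise mollified in $x$ at scale $\epsilon$ and normalised as in [8]. In particular, each $W(x,\cdot)$ is a standard Brownian motion and
$$d\langle W^\beta(x,\cdot)-W^\beta(y,\cdot)\rangle_t\le C\epsilon^{-2}|x-y|^2dt.$$

**(H2)** The pair $F=(b,\sigma)$ has the form
$$F(x,t,u,\mu)=F_0(x,t,u)+\phi\Big(\int F_1(x,y,t,u,v)\,\mu(dy,dv)\Big),$$
where $\phi$ has bounded first and second derivatives. The functions $F_0,F_1$ are measurable, smooth in $(y,u,v)$, and satisfy
$$|F_j|+[F_j]_{C^\alpha_x}\le C(1+|u|+|v|),\qquad|\nabla_{u,v}F_j|\le C.$$
Each derivative of $F_1$ of positive order in $(y,u,v)$ is bounded by a constant times $1+|v|$.

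The hypotheses of [8, Section 2.1] imply these, with $\theta=\theta_2$. For the pure $y$-derivatives, use the uniform Hölder bounds assumed there and the mean value theorem. Both (1.1) and its mean field limit are well posed by Picard iteration, as in [4].

Put $\tilde F_1(x,y,t,u,v)=F_1(x,y,t,u,v)-F_1(x,0,t,u,0)$. As functions of $(y,v)$, this kernel and its $u$-derivatives are bounded in $V$. The seminorm
$$|h|_*=\sup_{x,t,u}|\langle h,\tilde F_1(x,\cdot,t,u,\cdot)\rangle|$$
satisfies
$$|h|_*\le C\|h\|,\qquad|\delta_{x,u}|_*\le C(1+|u|),\qquad|\delta_{x,u}-\delta_{y,v}|_*\le C\big(|u-v|+(1+|u|)|x-y|\big).\tag{2.2}$$

For $\mathcal H_0$-valued random variables we define
$$\mathsf d(X,Y)=\sup_\Phi|\mathbb E\Phi(X)-\mathbb E\Phi(Y)|,\tag{2.3}$$
where $\Phi\in C^3(\mathcal H_0)$ has its derivatives of orders $1,2,3$ bounded by one.

Finally, let $\mathcal X=L^2([0,T];\mathcal H)$ and $\|h\|_{\mathcal X_t}^2=\int_0^t\|h_r\|^2dr$. The norms $\|\cdot\|_{L^q}$ refer to $\Omega$. Constants may depend on $T$, $\epsilon$, the spaces and the bounds in (H1)–(H2), but never on $M$, $N$ or a lower bound for $\sigma$. We assume $M\ge3$.

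### 2.2 Setting and auxiliary results

**Setting 2.1.** We call $(u_k(\cdot,0),W_k)$ the $k$-th *row*. The rows are i.i.d., and row $0$ is a spare copy. For a finite nonempty $I\subset\{1,2,\dots\}$, let $f^I$ be the empirical measure of the system (1.1) formed by the rows in $I$. Put $h^I=f^I-f$.

For an *input* $h$, either deterministic in $\mathcal X$ or equal to some $h^I$, define
$$F^h(x,t,u)=(b^h,\sigma^h)(x,t,u)=F_0(x,t,u)+\phi\big(\langle f_t,F_1\rangle+\langle h_t,\tilde F_1\rangle\big).$$
Let $U_k^h(x,\cdot)=\Gamma(Z_k^h(x,\cdot))$ solve the reflected equation at $x$ with coefficients $F^h$, driven by row $k$. Put
$$\mu_k^h(t)=\int_Q\delta_{x,U_k^h(x,t)}\,dx,\qquad\mu_{k,N}^h(t)=\frac1N\sum_i\delta_{x_i,U_k^h(x_i,t)}.$$
An input is *admissible* if it is some $h^I$, or if it is deterministic with $\|h\|_{\mathcal X}\le1$.

We have $U_k^0=\bar u_k$. Since $h^I$ has zero mass, we also have $f^I=|I|^{-1}\sum_{k\in I}\mu_{k,N}^{h^I}$.

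**Lemma 2.2.** *For admissible $h,h'$, the variables $\sup_t|U_k^h(x,t)|$ are uniformly bounded in $L^{4\theta+8}$, and*
$$\Big\|\sup_{r\le t}|U_k^h(x,r)-U_k^{h'}(x,r)|\Big\|_{L^4}^2\le C\int_0^t\big\||h_r-h_r'|_*\big\|_{L^4}^2dr.\tag{2.4}$$
*The right-hand side also bounds $\||\mu_k^h(t)-\mu_k^{h'}(t)|_*\|_{L^4}^2$ and $\|\mu_k^h(t)-\mu_k^{h'}(t)\|_{L^2}^2$, and likewise for $\mu_{k,N}$.*

*If $h=0$ or $h=h^I$, then $\|\sup_t|U_k^h(x,t)-U_k^h(y,t)|\|_{L^4}\le C|x-y|^\alpha$, and*
$$\big\||\mu_{k,N}^h(t)-\mu_k^h(t)|_*\big\|_{L^4}+\|\mu_{k,N}^h(t)-\mu_k^h(t)\|_{L^2}\le Cn^{-\alpha}.\tag{2.5}$$

**Lemma 2.3.** *Uniformly in $t\le T$,*
$$\big\||h_t^I|_*\big\|_{L^4}+\|h^I_t\|_{L^2}\le C(|I|^{-1/2}+n^{-\alpha}).$$
*If $k\in I$ and $|I|\ge2$, then*
$$\big\||h_t^I-h_t^{I\setminus\{k\}}|_*\big\|_{L^4}\le C/|I|.$$

## 3 The limit theorem and its sharpness

For deterministic $h\in\mathcal X$, let $\Psi_t(h)=\mathbb E\mu_0^h(t)$ be the mean response of the network, so that $\Psi_t(0)=f_t$. Its rescaled version is
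$$D_t^M(h)=\sqrt M\big(\Psi_t(h/\sqrt M)-f_t\big).$$
Lemma 2.2 gives
$$\|D_t^M(h)-D_t^M(h')\|\le C\|h-h'\|_{\mathcal X_t}\qquad\text{if }\|h\|_{\mathcal X},\|h'\|_{\mathcal X}\le\sqrt M.\tag{3.1}$$
The fluctuations nearly solve a closed equation, forced by the i.i.d. sum $\zeta^M=M^{-1/2}\sum_{k=1}^M(\mu_k^0-f)$.

**Proposition 3.1.** *We have $\eta_t^{MN}=\zeta_t^M+D_t^M(\eta^{MN})+R_t$, where $\sup_t\|R_t\|_{L^2}\le C(M^{-1/2}+\lambda)$.*

**Proposition 3.2.** *For every $h\in\mathcal X$ and $t\le T$, the limit $D_t(h)=\lim_{M\to\infty}D_t^M(h)$ exists in $\mathcal H$. It satisfies (3.1) on all of $\mathcal X$. Suppose moreover that*
$$\inf\big\{|\sigma^\beta(x,t,u,f_t)|:\ x\in Q,\ t\le T,\ u^\beta=0\big\}>0\quad\text{for every }\beta.\tag{ND}$$
*Then $D:\mathcal X\to\mathcal X$ and all the maps $D_t:\mathcal X\to\mathcal H_0$ are linear.*

By (3.1) and Picard iteration, the equation $h=z+D(h)$ has a unique solution $\mathcal S(z)\in\mathcal X$, which is Lipschitz in $z$. For continuous $z$ we set $\mathcal S_t(z)=z_t+D_t(\mathcal S(z))$. Then $\mathcal S(0)=0$ and
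$$\|\mathcal S_t(z)-\mathcal S_t(z')\|\le\|z_t-z_t'\|+C\|z-z'\|_{\mathcal X}.\tag{3.2}$$
Let $\zeta$ be the centred $\mathcal H$-valued Gaussian process with the covariance of $\mu_1^0$. It has a continuous version, because $\|\mu_1^0(t)-\mu_1^0(s)\|_{L^2}\le C|t-s|^{1/2}$.

**Theorem 3.3.** *Assume (H1)–(H2), and let $M,N\to\infty$ with $\lambda\to0$. Then $\eta^{MN}$ converges in law in $C([0,T];\mathcal H_0)$ to a version of $\eta=\mathcal S(\zeta)$. Under (ND), this limit is centred Gaussian.*

For additive noise we can measure how quickly the response becomes linear.

**Lemma 3.4.** *If $\sigma\equiv\sigma_0\in(0,1]$, then each $D_t:\mathcal X\to\mathcal H$ is linear, and*
$$\|D_t^M(h)-D_t(h)\|\le\frac C{\sigma_0\sqrt M}\Big(\int_0^T\|h_r\|^4dr\Big)^{1/2}\qquad\text{for }\|h\|_{\mathcal X}\le\sqrt M.$$

We now turn to the examples. They have $d_v=3$, constant noise $\sigma\equiv\sigma_0\in[0,1]$, and drift
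$$\begin{aligned}b^1&=-u^1,\\ b^2&=-u^2+\int K(x-y)\,v^1\,\mu(dy,dv)-B(t),\\ b^3&=-u^3+\int K(x-y)\,v^2\,\mu(dy,dv).\end{aligned}\tag{3.3}$$
Superscripts on $u$ and $v$ denote components. The kernel $K$ is smooth, even and periodic. The initial data are
$$u_k(x,0)=(3+X_k(x),\,0,\,1),\qquad|X_k|\le2.$$
Reflection is the only nonlinearity in this system.

For $g\in C^\alpha(Q)$ with $|g|\le1$, let $\mathcal N(\sigma_0,g)$ denote the following special case. We take $K\equiv1$ and $X_k=\xi_k+g$, with independent uniform signs $\xi_k$. We take $B(t)$ to be the value of $\mathbb E\bar u^1(x,t)$ for $g=0$.

Each component of (3.3) solves $du=(-u+a_t)dt+\sigma_0dW$, reflected at zero, for some $a$. Applying $\Gamma$ to the equation for $e^tu$ gives the solution
$$\mathcal U_t(u_0,a)=\max\Big\{e^{-t}u_0+J_{0,t},\ \max_{s\le t}J_{s,t}\Big\},\qquad J_{s,t}=\int_s^te^{r-t}(a_r\,dr+\sigma_0\,dW_r).\tag{3.4}$$
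It is convex and nondecreasing in $(u_0,a)$. The next lemma quantifies the convexity of $H_r(a)=\mathbb E\,\mathcal U_r(0,a)$.

**Lemma 3.5.** *Let $t\in(0,T]$, and let $p$ be a bounded deterministic function with $p\ge c_0>0$. There is $c=c(t,c_0)>0$ such that, for $r\in[t/2,t]$, $z>0$ and $\sigma_0\in(0,1]$,*
$$H_r(zp)+H_r(-zp)-2H_r(0)\ge c\,z\min\{1,z/\sigma_0\}.$$

**Theorem 3.6.** *Assume (H1)–(H2) and $\sigma\equiv\sigma_0\in(0,1]$. Then*
$$\sup_{t\le T}\mathsf d(\eta_t^{MN},\eta_t)\le C\Big(\frac1{1+\sigma_0\sqrt M}+\sqrt MN^{-\alpha/d}\Big).\tag{3.5}$$
*Conversely, for each $t\in(0,T]$ there is $c>0$ with the following property. For all $\sigma_0,M,N$ there is a smooth periodic $g$, with $|g|\le1$ and $[g]_{C^\alpha}\le2\pi$, such that $\mathcal N(\sigma_0,g)$ satisfies*
$$\mathsf d(\eta_t^{MN},\eta_t)\ge c\Big(\frac1{1+\sigma_0\sqrt M}+\sqrt MN^{-\alpha/d}\Big).\tag{3.6}$$
*The lower bound persists if $\eta_t$ is replaced by any centred random variable.*

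When $\sigma_0=0$, the limit laws can be arbitrarily close to any prescribed law.

**Theorem 3.7.** *There is a network (3.3) with $\sigma_0=0$ and smooth $K$, $B$, $X_k$ with the following property. For every $t\in(0,T]$ and $m\ge1$, the laws of*
$$\big(\langle\eta_t,\psi_1\rangle,\dots,\langle\eta_t,\psi_m\rangle\big),\qquad\psi_1,\dots,\psi_m\in V_0,$$
*are dense in the Wasserstein space $\mathscr P_2(\mathbb R^m)$.*

**Remark 3.8.** This network falls under the hypotheses of [8]. Coefficients depending on the component are allowed by [8, Remark 2.1]. The activities are bounded, so $v^1$ and $v^2$ in (3.3) can be cut off smoothly without changing the solution.

A linear equation with symmetric data and uniqueness in law has a symmetric solution. Theorem 3.7 therefore contradicts [8, Theorem 3.12]. Already $\mathcal N(0,0)$ does so, since by (4.4) below it has an observable with limit $\gamma^+$, where $\gamma$ is standard Gaussian.

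The gap is in [8, Lemma 3.6], which requires the linearised operator to preserve the Neumann condition. For (3.3), its nonlocal part produces the function $v\mapsto v^2$, which violates that condition. The fluctuation of the second component is a dipole at $u^2=0$. It is invisible in $\mathcal H_0$, yet it drives the third component.

Finally, rectification turns a discretisation bias into a change in the shape of the limit law. Recentring cannot undo such a change.

**Theorem 3.9.** *Let $M,N\to\infty$ along a sequence with $\limsup\lambda>0$ if $\alpha<1$, or with $\limsup\lambda=\infty$ if $\alpha=1$. There is a periodic $g\in C^\alpha$ such that, in $\mathcal N(0,g)$ and for every $t>0$, some observable $\langle\eta_t^{MN},\psi\rangle$ with $\psi\in V_0$ has both $\gamma^+$ and $(\gamma-1)^+$ as subsequential limits in law. No deterministic centring and rescaling gives this observable a nondegenerate limit.*

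We leave aside the borderline case $\alpha=1$, $0<\limsup\lambda<\infty$.

## 4 Proof of the results

**Proof of Lemma 2.2.** Put $\Lambda_t=1+\|h_t\|$ for deterministic $h$, and $\Lambda_t=1+\int|v|\,df_t^I$ for $h=h^I$. By (H2),
$$|F^h|\le C(\Lambda_t+|u|),\qquad|F^h-F^{h'}|\le C|h_t-h_t'|_*.$$
The Lipschitz constant of $F^h$ in $u$ is at most $C(1+\|h_t\|)$ in the first case. It is at most $C$ in the second, since $f^I$ is a probability measure. In both cases the bound is deterministic and bounded in $L^2(0,T)$. For $h=0$ or $h=h^I$ we also have $[F^h]_{C_x^\alpha}\le C(\Lambda_t+|u|)$.

For $G=(G_b,G_\sigma)$, write $\mathcal I(G)=\int_0^\cdot G_b\,dr+\int_0^\cdot G_\sigma\,dW$. For $q\ge2$, the Burkholder–Davis–Gundy and Minkowski inequalities give
$$\Big\|\sup_{r\le t}|\mathcal I(G)_r|\Big\|_{L^q}^2\le C\int_0^t\|G_r\|_{L^q}^2dr.$$
Since $\Gamma$ is Lipschitz in the uniform norm, the three estimates on $U$ follow from Grönwall's lemma. For the moments with $h=h^I$, first apply it to the largest $L^{4\theta+8}$ norm among the particles of system $I$; this bounds $\Lambda$. For the Hölder estimate, there is an additional integral against $W_k(x,\cdot)-W_k(y,\cdot)$, which is $O(|x-y|/\epsilon)$ in $L^4$ by (H1).

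The estimates on $\mu$ follow from (2.1), (2.2) and the Cauchy–Schwarz inequality. ∎

**Proof of Lemma 2.3.** We split
$$h^I=\frac1{|I|}\sum_{k\in I}\Big[(\mu_{k,N}^{h^I}-\mu_k^{h^I})+(\mu_k^{h^I}-\mu_k^0)+(\mu_k^0-f)\Big].$$
The first two terms are controlled by Lemma 2.2. The third is an average of centred i.i.d. variables bounded in $L^4(\Omega;\mathcal H)$, so it is $O(|I|^{-1/2})$ in that space. Grönwall's lemma gives the bound on $|h^I|_*$. Inserting this in the same splitting gives the bound in $\mathcal H$.

With $J=I\setminus\{k\}$ we have
$$h^I-h^J=\frac1{|I|}\Big(\mu_{k,N}^{h^I}-\frac1{|J|}\sum_{l\in J}\mu_{l,N}^{h^I}\Big)+\frac1{|J|}\sum_{l\in J}\big(\mu_{l,N}^{h^I}-\mu_{l,N}^{h^J}\big).$$
By (2.2), the seminorm of the first term is $O(1/|I|)$ in $L^4$. Lemma 2.2 and Grönwall's lemma conclude the proof. ∎

**Proof of Proposition 3.1.** Fix $t$, let $I=\{1,\dots,M\}$, and put
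$$E_k(h)=\sqrt M\big(\mu_k^h(t)-\mu_k^0(t)-\Psi_t(h)+\Psi_t(0)\big).$$
By (2.5), $R_t$ differs from $M^{-1}\sum_kE_k(h^I)$ by $O(\lambda)$ in $L^2$.

If $k\notin J$, then $h^J$ is independent of row $k$. Hence $\Psi_t(h^J)$ is the conditional expectation of $\mu_k^{h^J}(t)$ given the other rows. Using this for the spare row, Jensen's inequality and Lemma 2.2 give
$$\|E_k(h)-E_k(h')\|_{L^2}\le C\sqrt M\sup_r\big\||h_r-h'_r|_*\big\|_{L^4}$$
whenever each of $h,h'$ is $0$ or of the form $h^J$.

For $k\ne l$, set $Y_k=E_k(h^{I\setminus\{k\}})$ and $Y_{kl}=E_k(h^{I\setminus\{k,l\}})$. Lemma 2.3 yields
$$\|Y_k\|_{L^2}\le C(1+\lambda),\qquad\|E_k(h^I)-Y_k\|_{L^2}+\|Y_k-Y_{kl}\|_{L^2}\le CM^{-1/2}.$$
Both $Y_k$ and $Y_{kl}$ have conditional mean zero given all rows but the $k$-th. Moreover, $Y_{kl}$ does not depend on row $l$. Therefore
$$\mathbb E(Y_k,Y_l)_{\mathcal H}=\mathbb E(Y_k-Y_{kl},\,Y_l-Y_{lk})_{\mathcal H}\le C/M.$$
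Expanding the square, we obtain $\mathbb E\|M^{-1}\sum_kY_k\|^2\le C(1+\lambda)^2/M$, and the claim follows. ∎

**Proof of Proposition 3.2.** Consider scalar continuous paths with $z(0)\ge0$ and $y(0)=0$. Put $\underline z(t)=\min\{0,\min_{r\le t}z(r)\}$. Let $A_t$ consist of the times $r\in(0,t]$ with $z(r)=\underline z(t)$, together with $r=0$ if $\underline z(t)=0$. Differentiating a minimum over a compact set gives
$$\Gamma_z'(y)(t):=\lim_{s\downarrow0}\frac{\Gamma(z+sy)(t)-\Gamma(z)(t)}s=y(t)-\min_{r\in A_t}y(r).$$
As a limit of difference quotients, $\Gamma'$ is measurable, nonanticipative and uniformly Lipschitz in $y$. We apply it componentwise.

*Existence of the limit.* Fix $x$ and $h$. Write $Z^s=Z_0^{sh}(x,\cdot)$, $Z=Z^0$ and $\bar u=\Gamma(Z)$. Let $\dot F[h]_r=\partial_sF^{sh}(x,r,\bar u(r))|_{s=0}$. This is linear in $h_r$ and bounded by $C\|h_r\|$. The Lipschitz equation
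$$Y=\mathcal I\big(\nabla_uF^0(\bar u)\,\Gamma'_Z(Y)+\dot F[h]\big)\tag{4.1}$$
has a unique continuous solution, with $\sup|Y|\in L^2$. Consider the residual
$$e_s=s^{-1}\big(F^{sh}(\Gamma(Z+sY))-F^0(\bar u)\big)-\nabla_uF^0(\bar u)\,\Gamma_Z'(Y)-\dot F[h].$$
It tends to zero pointwise as $s\downarrow0$, and it is dominated by $C(\sup|Y|+\|h_r\|)$. Thus $\mathbb E\int_0^T|e_s|^2dr\to0$.

The process $Z+sY$ solves the equation of $Z^s$ up to the error $s\,\mathcal I(e_s)$. By Grönwall's lemma, $\sup|Z^s-Z-sY|=o(s)$ in $L^2$. Hence
$$s^{-1}\big(\delta_{x,\Gamma(Z^s)(t)}-\delta_{x,\bar u(t)}\big)\longrightarrow\delta^1_{x,\bar u(t)}\cdot\Gamma'_Z(Y)(t)$$
in probability. These quotients are bounded in $L^2(\Omega;\mathcal H)$, uniformly in $x$, by (2.1) and Lemma 2.2. We conclude that
$$D_t(h)=\int_Q\mathbb E\big[\delta^1_{x,\bar u(t)}\cdot\Gamma'_Z(Y)(t)\big]dx.\tag{4.2}$$
The bound (3.1) passes to the limit.

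*Linearity.* Assume (ND) and fix $\beta$. For rational $q>0$, let $\tau_q$ be the first zero of $\bar u^\beta$ in $[q,T]$, with $\tau_q=\infty$ if there is none. Just after a time $\tau_q<T$, the drift of $Z^\beta$ is bounded and its diffusion coefficient is bounded away from zero. By time change and the law of the iterated logarithm, $Z^\beta$ almost surely goes below $Z^\beta(\tau_q)$ in every right neighbourhood of $\tau_q$.

Suppose the set $A_t$ for $Z^\beta$ contains two points $r_1<r_2$, and choose $q\in(r_1,r_2)$. Then $\tau_q\le r_2$, and $\underline Z^\beta$ is constant on $[r_1,t]$. By the previous paragraph, this forces $\tau_q=t$.

Thus $\Gamma'_{Z^\beta}(\cdot)(t)$ is linear except at the countably many times $\tau_q$. Equation (4.1) is therefore linear, and $Y$ is linear in $h$. By Fubini's theorem, (4.2) defines a linear map into $\mathcal X$. For $\psi\in V_0$, the exceptional event contributes nothing at any time, because $\partial_{u^\beta}\psi(x,\bar u(\tau_q))=0$. So every $D_t$ is linear into $\mathcal H_0$. ∎

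**Proof of Theorem 3.3.** We may assume $\lambda\le1$. Let $\hat\eta=\mathcal S(\zeta^M)$. By (3.2) and Lemma 2.3,
$$\sup_t\big(\|\hat\eta_t\|_{L^4}+\|\eta_t^{MN}\|_{L^2}\big)\le C.$$
Let $\Omega_M$ be the event that both $\hat\eta$ and $\eta^{MN}$ have $\mathcal X$-norm at most $\sqrt M$. Then $\mathbb P(\Omega_M^c)\le C/M$.

Put $\rho_t=D_t^M(\hat\eta)-D_t(\hat\eta)$. On $\Omega_M$, Proposition 3.1 and (3.1) give
$$\|\eta_t^{MN}-\hat\eta_t\|\le\|R_t\|+\|\rho_t\|+C\|\eta^{MN}-\hat\eta\|_{\mathcal X_t}.$$
We use Grönwall's lemma on $\Omega_M$ and the Cauchy–Schwarz inequality on its complement, and get
$$\mathbb E\|\eta_t^{MN}-\hat\eta_t\|\le C(M^{-1/2}+\lambda)+C\,\mathbb E\big[1_{\Omega_M}(\|\rho_t\|+\|\rho\|_{\mathcal X})\big].\tag{4.3}$$

The central limit theorem in the Hilbert space $\mathcal X\times\mathcal H^m$ and (3.2) show that $(\hat\eta,\hat\eta_{t_1},\dots,\hat\eta_{t_m})$ converges in law to $(\eta,\eta_{t_1},\dots,\eta_{t_m})$. In particular, $\hat\eta$ is tight in $\mathcal X$. By (3.1), the convergences $D^M_t\to D_t$ and $D^M\to D$ are uniform on compact subsets of $\mathcal X$. The last integrand in (4.3) is at most $C\|\hat\eta\|_{\mathcal X}$, so its expectation tends to zero. Hence the finite dimensional distributions of $\eta^{MN}$ converge in $\mathcal H$.

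It remains to control time increments in $\mathcal H_0$. Let $P_k^h(x,r)\in\mathcal H$ be the functional
$$\psi\mapsto\Big(b^h\cdot\nabla_u\psi+\tfrac12\sum_\beta|\sigma^{h,\beta}|^2\,\partial_{u^\beta}^2\psi\Big)\big(x,U_k^h(x,r)\big).$$
Reflection terms vanish against $V_0$. With $I=\{1,\dots,M\}$, Itô's formula therefore gives $\eta_t^{MN}=\eta_0^{MN}+\int_0^t\mathcal A_r\,dr+\mathcal M_t$ in $\mathcal H_0$, where $\mathcal M$ is a martingale and
$$\mathcal A_r=\sqrt M\Big(\frac1{MN}\sum_{i,k}P_k^{h^I}(x_i,r)-\int_Q\mathbb EP_0^0(x,r)\,dx\Big).$$
For $x\in Q_i$, put $L=\Lambda_r+|u_{ik}(r)|+|\bar u_k(x,r)|$. By (2.1),
$$\|P_k^{h^I}(x_i,r)-P_k^0(x,r)\|\le CL^{\theta+2}\big(|u_{ik}(r)-\bar u_k(x,r)|+|h_r^I|_*+n^{-\alpha}\big).$$
This is $O(M^{-1/2})$ in $L^2$ by Lemmas 2.2 and 2.3. The variables $\int_QP_k^0\,dx$ are i.i.d. and bounded in $L^2$. It follows that $\sup_r\|\mathcal A_r\|_{L^2}\le C$.

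Different rows drive orthogonal martingales. The scalar quadratic variation of $\mathcal M$ thus has density at most $\frac C{MN}\sum_{i,k}(\Lambda_r+|u_{ik}(r)|)^{2\theta+2}$, and so $\mathbb E\|\mathcal M_t-\mathcal M_s\|^4\le C|t-s|^2$. By Kolmogorov's criterion and the bound on $\mathcal A$, the $\frac18$-Hölder seminorms of $\eta^{MN}$ in $\mathcal H_0$ are bounded in probability. Together with the convergence of the marginals, this proves convergence in $C([0,T];\mathcal H_0)$.

Under (ND), Proposition 3.2 shows that each $\eta_t\in\mathcal H_0$ is a continuous linear function of $\zeta$. Hence $\eta$ is centred Gaussian. ∎

**Proof of Lemma 3.4.** Write $|h|_4=(\int_0^T\|h_r\|^4dr)^{1/4}$. By scaling, it suffices to prove linearity and the bound
$$\|\Psi_t(h)-f_t-D_t(h)\|\le C\sigma_0^{-1}|h|_4^2\qquad\text{for }\|h\|_{\mathcal X}\le1.$$
When $\|h\|_{\mathcal X}\ge\sigma_0$, this follows from (3.1). Suppose then that $\|h\|_{\mathcal X}\le\sigma_0$, and fix $x$.

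Let $y$ solve the reflected equation with drift $b^0$, no noise, and the same initial value as $\bar u=\bar u_0(x,\cdot)$. Grönwall's lemma gives $\sup|\bar u-y|\le C\sigma_0\sup|W|$. Hence $\Delta=\delta_{x,\bar u(t)}-\delta_{x,y(t)}$ satisfies $\|\Delta\|_{L^2}\le C\sigma_0$.

Put $a_r=(b^h-b^0)(x,r,\bar u(r))$, so that
$$|a_r|\le C\|h_r\|,\qquad|a_r-\dot b[h]_r|\le C\|h_r\|^2.$$
Let $\mathcal E$ be the stochastic exponential of $\sigma_0^{-1}\int a\cdot dW$. Since $y$ is a function of the initial value, Girsanov's theorem gives
$$\mathbb E\big[\delta_{x,U_0^h(x,t)}-\delta_{x,\bar u(t)}\big]=\mathbb E\big[(\mathcal E_T-1)\delta_{x,\bar u(t)}\big]=\mathbb E\big[(\mathcal E_T-1)\Delta\big].$$
We have $\mathbb E(\mathcal E_r-1)^2\le\exp(C\sigma_0^{-2}\|h\|_{\mathcal X}^2)-1\le C\sigma_0^{-2}\|h\|_{\mathcal X}^2$. By Itô's isometry, the variable
$$\mathcal E_T-1-\frac1{\sigma_0}\int_0^T\dot b[h]\cdot dW=\frac1{\sigma_0}\int_0^T\big((\mathcal E_r-1)a_r+a_r-\dot b[h]_r\big)\cdot dW_r$$
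has $L^2$ norm at most $C\sigma_0^{-2}|h|_4^2$.

The Cauchy–Schwarz inequality now proves the required bound with $D_t(h)$ replaced by
$$\sigma_0^{-1}\int_Q\mathbb E\Big[\Delta\int_0^T\dot b[h]\cdot dW\Big]dx.$$
This expression is a bounded linear map on $\mathcal X$. Replacing $h$ by $sh$ and letting $s\downarrow0$, we see that it equals $D_t(h)$ whenever $|h|_4<\infty$. By density, the two agree on $\mathcal X$. ∎

**Proof of Lemma 3.5.** Put $O_s=\int_s^re^{q-r}dW_q$ and $P_s=\int_s^re^{q-r}p_q\,dq$. By (3.4),
$$\mathcal U_r(0,\pm zp)=\max_{s\le r}(\sigma_0O_s\pm zP_s).$$
The function $P$ decreases, and $P_{r/3}-P_{2r/3}\ge2c_1$ for some $c_1=c_1(t,c_0)>0$. Let $o_1,o_2,o_3$ be the maxima of $O$ on the three consecutive thirds of $[0,r]$. Evaluating at the maximisers in the first and last thirds gives
$$\mathcal U_r(0,zp)+\mathcal U_r(0,-zp)\ge\sigma_0(o_1+o_3)+2c_1z.$$
If $o_2\le o_3$, then $2\,\mathcal U_r(0,0)=\sigma_0(o_1+o_3)+\sigma_0|o_1-o_3|$. The pathwise second difference is always nonnegative by convexity. It is therefore at least $c_1z$ times the indicator of the event
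$$\{o_2\le o_3,\ |o_1-o_3|\le c_1z/\sigma_0\}.$$

We bound the probability of this event from below. Read backwards from $r$, the process $O$ is a Brownian motion under a deterministic time change. The event $\{o_2<o_3<O_{r/3}+1\}$ has positive probability by the support theorem. This probability is lower semicontinuous in $r$, hence bounded below on $[t/2,t]$. On that event, $o_3-O_{r/3}\in[0,1]$.

The variable $o_1-O_{r/3}$ is independent of $(O_s)_{s\ge r/3}$. By the reflection principle it is half-normal, with density bounded below on $[0,2]$ uniformly in $r\in[t/2,t]$. The required probability is thus at least $c\min\{1,z/\sigma_0\}$. ∎

**Proof of Theorem 3.6.** *Upper bound.* If $\lambda>1$, Lemma 2.3 gives $\mathsf d(\eta_t^{MN},\eta_t)\le\mathbb E\|\eta_t^{MN}\|+\mathbb E\|\eta_t\|\le C\lambda$.

If $\lambda\le1$, we use (4.3). By Lemma 3.4, (3.1) and the fourth moments of $\hat\eta$, its last term is at most $C\min\{1,(\sigma_0\sqrt M)^{-1}\}$. By linearity,
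$$\hat\eta_t=M^{-1/2}\sum_k\mathcal S_t(\mu_k^0-f).$$
The summands are i.i.d. and centred, with bounded third moments and with the covariance of $\eta_t$. Lindeberg's replacement argument gives $\mathsf d(\hat\eta_t,\eta_t)\le CM^{-1/2}$. Since $M^{-1/2}\le2/(1+\sigma_0\sqrt M)$, we obtain (3.5).

*Lower bound.* Let $\chi(z)=\sqrt{1+z^2}$ and $\psi_\beta=\chi(u^\beta)\in V_0$. Linear functionals of norm one are allowed in (2.3). It therefore suffices to bound $|\mathbb E\langle\eta_t^{MN},\psi_\beta\rangle|$ from below, and we may treat the two terms of (3.6) separately.

We shall use the following *gain estimate*. For $u_0'\ge u_0\ge1$ and deterministic $a'\ge a\ge0$,
$$\mathbb E\chi(\mathcal U_t(u_0',a'))-\mathbb E\chi(\mathcal U_t(u_0,a))\ge c\Big(u_0'-u_0+\int_0^t(a_r'-a_r)\,dr\Big),$$
with $c=c(T)>0$. Indeed, the pathwise difference is nonnegative. On the event $\sup_{s\le T}|\int_0^se^rdW_r|\le\frac12$, both solutions stay above $e^{-T}/2$. There they solve the linear equation without reflection, and $\chi'$ is bounded below. The same proof applies with the identity in place of $\chi$.

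For the first term, take $g=0$. The second components receive the input $a_r=\langle f_{MN}(r),v^1\rangle-B(r)$, which is independent of their noise. With $\bar\xi=M^{-1}\sum_k\xi_k$, we have
$$\mathbb E[a_r\mid\xi_1,\dots,\xi_M]=\bar\xi\,p_r,\qquad p_r=\tfrac12\mathbb E[\mathcal U_r(4,0)-\mathcal U_r(2,0)]\in[c,1].$$
The lower bound on $p$ is the gain estimate. Put $m_r=\langle f_{MN}(r),v^2\rangle$. Its mean field counterpart is $\bar m_r=H_r(0)\ge0$. Jensen's inequality and the symmetry of $\bar\xi$ give
$$\mathbb Em_r-\bar m_r\ge\tfrac12\,\mathbb E\big[H_r(\bar\xi p)+H_r(-\bar\xi p)-2H_r(0)\big]\ge0.$$
By the Paley–Zygmund inequality, $\mathbb P(|\bar\xi|\ge\frac12M^{-1/2})\ge\frac3{16}$. Lemma 3.5 then yields
$$\mathbb Em_r-\bar m_r\ge\frac{c\,M^{-1/2}}{1+\sigma_0\sqrt M}\qquad\text{for }r\in[t/2,t].$$
The third components receive the input $m$, which is independent of their noise. Since $a\mapsto\chi(\mathcal U_t(1,a))$ is convex, Jensen's inequality and the gain estimate give
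$$\mathbb E\langle\eta_t^{MN},\psi_3\rangle\ge\sqrt M\,\mathbb E\big[\chi(\mathcal U_t(1,\mathbb Em))-\chi(\mathcal U_t(1,\bar m))\big]\ge\frac c{1+\sigma_0\sqrt M}.$$

For the second term, take $g_\pm(x)=\mp n^{-\alpha}\cos(2\pi nx^1)$, where $x^1$ is the first coordinate of $x$. These two functions have the same distribution under Lebesgue measure, so they give the same value of $\langle f_t,\psi_1\rangle$. On the grid, however, $g_\pm(x_i)=\pm n^{-\alpha}$. By the gain estimate, the two values of $\mathbb E\langle\eta_t^{MN},\psi_1\rangle$ differ by at least $c\lambda$. One of them has modulus at least $c\lambda/2$.

One of the three choices $0,g_+,g_-$ therefore satisfies (3.6). ∎

**Proof of Theorem 3.7.** *Explicit solution.* Let $\sigma_0=0$ and $B(t)=3e^{-t}\int K$, and suppose that $K*\mathbb EX_k=0$. The mean field solution of (3.3) is then $(e^{-t}(3+X_k),0,e^{-t})$. Write $K*_Nw(x)=N^{-1}\sum_jK(x-x_j)w(x_j)$, and put
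$$\Xi=\frac1{\sqrt M}\sum_k\Big(K*_N(3+X_k)-3\int K\Big).$$
Formula (3.4) gives, one component after another,
$$u_{ik}^1=e^{-t}(3+X_k(x_i)),\qquad u_{ik}^2=\frac{te^{-t}}{\sqrt M}\,\Xi^+(x_i),\qquad u_{ik}^3=e^{-t}\Big(1+\frac{t^2}{2\sqrt M}K*_N\Xi^+(x_i)\Big)^+.$$
Choose $\chi_t\in C_c^\infty(0,\infty)$ with $\chi_t(z)=2t^{-2}(e^tz-1)$ near $z=e^{-t}$. For a trigonometric polynomial $w$, the function $\psi_w=w(x)\chi_t(u^3)$ belongs to $V_0$. Whenever $M^{-1/2}\sup|\Xi|$ is small enough,
$$\langle\eta_t^{MN},\psi_w\rangle=\frac1N\sum_j(K*_Nw)(x_j)\,\Xi^+(x_j).\tag{4.4}$$

*Choice of the data.* Let $(\nu_j)$ be finitely supported vectors, dense in the unit sphere of $\ell^2$. Choose nonzero nonnegative $\varphi_j\in C_c^\infty((0,1)^d)$ with disjoint supports, so small that $\sum_j|\nu_j|_{\ell^1}\|\varphi_j\|_{C^j}<\infty$. Let $\boldsymbol\xi_k$ be independent sequences of independent uniform signs, and set
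$$\Theta_k=\sum_j\langle\nu_j,\boldsymbol\xi_k\rangle\varphi_j.$$
The Fourier coefficients of $\Theta_k$ are bounded by $a_\ell=\sum_j|\nu_j|_{\ell^1}|\hat\varphi_j(\ell)|$. This sequence is even and decays faster than any power of $|\ell|$. Define
$$\hat K(\ell)=L\,(a_\ell+e^{-|\ell|})^{1/2},\qquad\hat X_k(\ell)=\hat\Theta_k(\ell)/\hat K(\ell).$$
Then $K$ is smooth and even, and $K*X_k=\Theta_k$. Since $|\hat X_k(\ell)|\le a_\ell^{1/2}/L$, the centred fields $X_k$ are smooth, with deterministic bounds on all derivatives. We fix $L$ so large that $|X_k|\le2$.

Uniformly on $Q$, we have $\Xi=M^{-1/2}\sum_k\Theta_k+O(\sqrt M/n)$. The terms with $j>J$ contribute at most $\sum_{j>J}\|\varphi_j\|_\infty$ to the expected uniform norm of this sum. The finite dimensional central limit theorem therefore shows that, when $\lambda\to0$, the field $\Xi$ converges in law in $C(Q)$ to
$$\mathcal G=\sum_j\langle\nu_j,\boldsymbol\gamma\rangle\varphi_j.$$
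Here $\boldsymbol\gamma=(\gamma_l)$ is a sequence of independent standard Gaussians. By (4.4), jointly for finitely many $w$,
$$\langle\eta_t,\psi_w\rangle\overset{\text{law}}=\int_Q(K*w)\,\mathcal G^+\,dy.$$

*Density.* Let $\mathscr E$ be the closure in $L^2$ of the linear space formed by these integrals. Since $\hat K>0$, the functions $K*w$ exhaust the trigonometric polynomials. Taking translated Fejér kernels, we find that $\mathcal G^+(y)\in\mathscr E$ for every $y$. The supports are disjoint, so $\langle\nu_j,\boldsymbol\gamma\rangle^+\in\mathscr E$ for every $j$. By density and homogeneity, $\langle\nu,\boldsymbol\gamma\rangle^+\in\mathscr E$, and hence $|\langle\nu,\boldsymbol\gamma\rangle|\in\mathscr E$, for every $\nu\in\ell^2$.

Let $\varrho(z)=\mathbb E|z+\gamma_2|$. Averaging $|s\gamma_1+\gamma_l|$ over $l\ge2$, the law of large numbers gives $\varrho(s\gamma_1)\in\mathscr E$ for all $s\in\mathbb R$. We have $\varrho''(z)=\sqrt{2/\pi}\,e^{-z^2/2}$. Thus the derivatives of $\varrho$ of positive order are bounded, and $\varrho^{(2j)}(0)\neq0$ for all $j\ge0$. Differentiating in $L^2$ at $s=0$, we obtain $\gamma_1^{2j}\in\mathscr E$ for every $j$.

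By completeness of the Hermite polynomials, $\mathscr E$ contains every square integrable function of $|\gamma_1|$. Since $|\gamma_1|$ has no atoms, every law in $\mathscr P_2(\mathbb R^m)$ is the law of a vector of such functions. Approximation in $L^2$ implies approximation in the Wasserstein distance, which concludes the proof. ∎

**Proof of Theorem 3.9.** If $\int g=0$, formula (4.4) applies to $\mathcal N(0,g)$. Taking $w=1$, we find $\psi\in V_0$ such that, with probability tending to one,
$$\langle\eta_t^{MN},\psi\rangle=\Big(\frac1{\sqrt M}\sum_k\xi_k+\frac{\sqrt M}N\sum_ig(x_i)\Big)^+.$$

Choose a subsequence $(M_j,n_j)$ with $n_{j+1}\ge2n_j$ and $M_{j+1}\ge4^jM_j$. We can also arrange that $M_j^{-1/2}\le Cn_j^{-\alpha}$ if $\alpha<1$, or that $M_j^{-1/2}\le2^{-j}n_j^{-1}$ if $\alpha=1$. Define the Weierstrass series
$$g(x)=\sum_{l\text{ even}}M_l^{-1/2}\cos(2\pi n_lx^1).$$
Then $|g|\le1$ and $\int g=0$. Moreover $g\in C^\alpha$, because $\sum_lM_l^{-1/2}\min\{1,n_l\delta\}\le C\delta^\alpha$ for $\delta>0$.

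On the grid of side $1/n_j$, the $l$-th cosine has average $0$ if $l<j$, and average $-1$ if $l=j$. The terms with $l>j$ contribute at most $2^{1-j}M_j^{-1/2}$. Hence $\sqrt{M_j}\,N_j^{-1}\sum_ig(x_i)$ tends to $-1$ along even $j$ and to $0$ along odd $j$. The corresponding limits of the observable are $(\gamma-1)^+$ and $\gamma^+$.

Each of these two laws has exactly one atom, and the masses of the atoms differ. Neither law is therefore an affine image of the other. The last assertion follows from the convergence of types theorem. ∎
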